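# Transformers of Any Size: Optimal Generalization Rates for In-context Learning from Spectral Norms Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning (ICL) can be viewed as learning an algorithm from $T$ pretraining tasks with $n$ examples each. Li, Ildiz, Papailiopoulos and Oymak proved generalization bounds for this problem that grow with the number of parameters. They also observed that the measured transfer risk hardly depends on that number, and left the explanation open. We prove that the dependence is avoidable.

Consider all transformers of a given depth with multi-head softmax attention, layer normalization, residual connections and smooth or gated MLPs, such as GELU. The weights are bounded **in spectral norm only**, and the width and number of heads are unrestricted. For tokens in $\mathbb R^d$ and scalar labels, we show that (1) the gap between training and transfer risk is $\tilde O(\sqrt{d/T})$ for every task distribution, (2) the multitask gap is $\tilde O(\sqrt{d/(nT)})$ for i.i.d. prompts, analytic activations and smooth losses, and (3) both rates are optimal up to logarithms. The main step is a factorization showing that, however wide a layer is, its gates are controlled by coefficients of total squared norm $O(d)$.

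## 1 Introduction

A pretrained transformer can read a few (input, label) pairs in its prompt and predict the label of a new input with no change to its weights [2]. Li et al. [1] formalized this as *algorithm learning*: pretraining selects a learning algorithm from a class $\mathcal A$ of transformers. With $\dim(\mathcal A)$ parameters, their bounds are of order

$$\sqrt{\dim(\mathcal A)/(nT)}\ \ \text{on the pretraining tasks},\qquad \sqrt{\dim(\mathcal A)/T}\ \ \text{on unseen tasks}.$$

Their experiments behave differently. GPT-2 models whose sizes differ by a factor of 64 have nearly the same transfer risk, which is determined by $T$ and the data dimension. They ask whether $\dim(\mathcal A)$ can be removed [1, Sec. 4 and Conclusions].

Their analysis suggests where to look. It obtains algorithmic stability from spectral norm bounds on the weights, and then counts parameters in a separate step. Might the spectral bounds already control capacity? The Lipschitz continuity they imply is not enough, since Lipschitz functions on $\mathbb R^d$ require exponentially many samples. The usual norm-based bounds do not help either. They also charge for a Frobenius-type norm of every layer, and this grows with the width even for orthogonal matrices.

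We show that spectral bounds do suffice, and that the parameter count can be replaced by the dimension of a single token.

- **Capacity at unlimited width (Sec 3).** On any finite set of prompts, all spectrally bounded transformers of a given depth together have metric entropy $\tilde O(d/\varepsilon^2)$. At fixed depth the constant is polynomial in the norm bound.
- **Unseen tasks (Sec 4).** The transfer gap is $\tilde O(\sqrt{d/T})$, simultaneously at every prompt length. No assumption is made on the task distribution or on dependence within a prompt.
- **Pretraining tasks (Sec 5).** For i.i.d. prompts, analytic activations and smooth losses, the multitask gap is $\tilde O(\sqrt{d/(nT)})$. The proof establishes a form of the *pairwise stability* that [1] assumes. Matching lower bounds hold for both gaps.

Section 2 defines the model, and the appendix contains complete proofs.

### 1.1 Related work

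Generalization bounds for ICL with deep transformers commonly count parameters [1, 3, 4]. Norm-based bounds for feedforward networks [5, 6, 7] and transformers [8, 9, 10] use Frobenius, mixed or Schatten-type quantities of the layers. Even at width $O(d)$, parameter counting and $(2,1)$-norm bounds ask for order $d^2$ samples when the weights are orthogonal. Our bound asks for $\tilde O(d)$ at every width.

Two results on feedforward networks are closest to ours. Vardi, Shamir and Srebro [11] discovered that smoothness of the activation decides whether spectral control gives size-free bounds. Their positive results cover one hidden layer with a power-series activation, and deep networks with power activations. Magen and Shamir [12] bound the sample complexity of deep networks using the Frobenius norm of the first layer and the spectral norms of the others, with exponential dependence. Our bound uses the same quantities. For Lipschitz gates it is polynomial in them at each depth, and it covers attention.

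The number of tasks needed for in-context regression has been studied empirically [13], and theoretically for one layer of linear attention [14, 15].

Our proof borrows several ideas. Separating weights from gates along paths appears in [16], and covering layer by layer in [5]. The perceptron cover is due to Zhang [17] and was used for attention in [8]. Section 5 uses Pisier's inequality [18]; a related symmetrization for weakly interacting statistics is in [19]. The new ingredient is that, after centering the gates, both factors of the path expansion have norms independent of the width.

## 2 Problem Setup

*Notation.* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The absolute constants $c,C>0$ may change between occurrences.

**Prompts.** A prompt $Z$ consists of at most $N$ tokens $z_i$ in the unit ball of $\mathbb R^d$ and a row-stochastic attention pattern $\pi$. Uniform rows give full attention, and rows uniform on prefixes give a causal mask. Positional encodings are part of the tokens.

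**Architecture.** For $h\in\mathbb R^p$, normalization followed by a bias coordinate is

$$\nu(h)=\sqrt{1+\|h\|^2},\qquad \bar h=\tfrac1{\sqrt2}\big(h/\nu(h),\,1\big).$$

Thus $\|\bar h\|\le1$. The model starts from $h_i=Ez_i$ and applies $D$ layers of the form

$$h_i\ \leftarrow\ h_i+\alpha\sum_{a=1}^H O_aV_a\sum_jG_{aij}\,\bar h_j. \tag{1}$$

Here $\alpha\in(0,1]$ is the residual scale. We call $a$ a *unit* and $G_{aij}$ its *gates*. There are two types of layer, which occur in a fixed order.

- *Attention.* The units are heads, and the scores and gates are
$$s_{aij}=\langle Q_a\bar h_i,K_a\bar h_j\rangle,\qquad G_{aij}=\frac{\pi_{ij}e^{s_{aij}}}{\sum_{j'}\pi_{ij'}e^{s_{aij'}}}.$$
- *MLP.* The units are neurons, $Q_a$ is a row vector, and
$$s_{aij}=Q_a\bar h_i,\qquad G_{aij}=g(s_{aii})\,\mathbf 1\{i=j\}.$$
The function $g$ is fixed and $1$-Lipschitz, with $|g(0)|\le1$.

The output $\mathtt{TF}_\theta(Z)=W\bar h\in\mathbb R^k$ is read from the last token. In each layer, $Q,K,V$ are the vertical stacks of the blocks $Q_a,K_a,V_a$, and $O=[O_1,\dots,O_H]$.

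**Definition 2.1.** For $B\ge1$, the class $\mathcal A$ contains every such model in which $E$, $W$ and all matrices $Q,K,V,O$ have spectral norm at most $B$. The width $p$, the numbers of units and the head dimensions are arbitrary. We write

$$\Lambda=B(1+\alpha B^6)^D .$$

Taking $Q=V$ gives an ordinary MLP with activation $\varphi(z)=zg(z)$. This includes GELU and SiLU. It also includes every $\varphi$ with $\varphi(0)=0$, $|\varphi'(0)|\le1$ and a $2$-Lipschitz derivative, through $g(z)=\int_0^1\varphi'(uz)\,du$. Taking $Q\ne V$ gives gated MLPs such as SwiGLU, up to a constant rescaling. Plain ReLU is excluded because its gate is discontinuous.

The centering, gain and bias of standard layer normalization can be absorbed into the matrices. The gain, including the customary factor $\sqrt p$, then counts toward $B$. We therefore compare models of different sizes at equal norm, with tokens normalized to the unit ball as in [1, Thm. 3.2].

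**Risks.** A task is a distribution over sequences, and a sequence provides $n$ pairs $(Z_m,y_m)$ of a prompt and a label. On outputs of norm at most $B$, the loss $\ell(y,\cdot)$ takes values in $[0,1]$ and is $L$-Lipschitz, with $L\ge1$.

Each of $T$ tasks independently supplies $M$ i.i.d. sequences. Let $\widehat{\mathcal L}^{(m)}(\theta)$ be the average loss on their $m$th pairs. Its expectation given the tasks is the multitask risk $\mathcal L^{(m)}_{\rm MTL}(\theta)$. When the tasks are themselves i.i.d., its full expectation is the transfer risk $\mathcal L^{(m)}_{\rm TFR}(\theta)$. We drop the superscript for averages over $m\in[n]$. As in [1], $M=\infty$ means $\widehat{\mathcal L}^{(m)}=\mathcal L^{(m)}_{\rm MTL}$.

## 3 Capacity of Transformers of Any Size

The following theorem takes the place of parameter counting.

**Theorem 3.1.** *Let $d_{\rm eff}=C\Lambda^C(Dd+k^2)$. For any $J$ prompts and any $\varepsilon\in(0,1]$, the class $\mathcal A$ can be partitioned into at most*

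$$\exp\Big(\frac{d_{\rm eff}}{\varepsilon^2}\,\log\frac{JNd_{\rm eff}}{\varepsilon}\Big)$$

*cells, such that any two models in one cell have outputs within distance $\varepsilon$ on all $J$ prompts.*

The width and the number of heads do not appear, even logarithmically. The dependence on $B$ is polynomial at fixed depth, so sharp attention is allowed. For $\alpha=1$ the constant is exponential in the depth, as is the stability constant of [1]. For $\alpha=1/D$ we have $\Lambda\le Be^{B^6}$, and $d_{\rm eff}$ is linear in the depth.

The dimension enters only through $\|E\|_F^2\le B^2d$. If the embedding is constrained by $\|E\|_F^2\le B^2r$ for some $r\ge1$, then $r$ replaces $d$ in all our upper bounds.

**Proof sketch.** Freeze the gates and normalizers. The hidden state then factors as $A\psi$, where $A$ depends only on the weights and $\psi$ only on the prompt and the frozen values. Both are indexed by paths through the units, so their dimensions are unbounded. Their norms, however, are controlled.

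Write each gate as its value at zero score plus a deviation. The first part is common to all units, so it contributes a single path. The deviations are square-summable over the units, because $\sum_a\|Q_a\bar h\|^2\le B^2$. This bounds $\|\psi\|$. On the weight side,

$$\sum_a\|O_aV_aA\|_F^2\le B^4\|A\|_F^2 .$$

So splitting into more units creates no additional Frobenius mass, and $A$ inherits the $O(\sqrt d)$ norm of the embedding.

The scores of the next layer are therefore linear functions of known, bounded features, with coefficients of total squared norm $O(d)$. Specifying all of them to accuracy $\varepsilon$ takes $\tilde O(d/\varepsilon^2)$ bits. Finally, an error of $\varepsilon$ in *every* score moves the hidden state by only $O(\varepsilon)$, so the argument can be iterated. Appendix A gives the details. ∎

## 4 Generalization on Unseen Tasks

**Theorem 4.1.** *Let the $T$ tasks be i.i.d. from any distribution, and let $1\le M\le\infty$. With probability at least $1-\delta$, every $\theta\in\mathcal A$ and every $m\in[n]$ satisfy*

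$$\big|\widehat{\mathcal L}^{(m)}(\theta)-\mathcal L^{(m)}_{\rm TFR}(\theta)\big|\le C\Lambda^CL\sqrt{\frac{Dd+k^2}{T}}\,\log^{3/2}(2NT)+\sqrt{\frac{\log(n/\delta)}{2T}}. \tag{2}$$

*Consequently, a minimizer of $\widehat{\mathcal L}$ over any subclass of $\mathcal A$ has excess transfer risk, relative to that subclass, at most twice the right side.*

The bound is uniform over $\mathcal A$, so it applies to any optimizer that respects the norm constraint. It holds at each specific prompt length, a guarantee requested in [1]. Since dependence within a sequence is arbitrary, it also covers partially observed dynamical systems with bounded observations.

**Width cannot replace norm.** Take $M=\infty$, the regime of the transfer experiments in [1]. An unconstrained model could memorize the source tasks and retrieve them from the prompt. By (2), any model whose multitask and transfer risks differ by a constant needs $\Lambda^CL\gtrsim\sqrt{T/(Dd+k^2)}$, up to logarithms, whatever its size. In particular, at constant depth and with $B$, $L$, $k$ and $N$ polynomial in $d$, polynomially many tasks rule out such overfitting at all widths.

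**The empirical ratio $d^2/T$.** Rescale the regression tasks of [1] so that inputs and task vectors have unit norm. The labels are then of order $d^{-1/2}$, and the truncated relative error $\min\{1,d(y-\hat y)^2\}$ has $L=2\sqrt d$. At fixed $B$ and $D$, (2) becomes $\tilde O(\sqrt{d^2/T})$, a function of the ratio observed there. This is not a derivation of the measured exponent, because the norms needed to solve those tasks may grow with $d$.

## 5 Generalization on the Pretraining Tasks

On the source tasks, [1] gains a factor $1/\sqrt n$ from stability. We show that this gain survives the removal of the parameter count.

**Assumption 5.1.** We have $k=M=1$, and the following hold.

1. Each task supplies $n$ i.i.d. examples. The $m$th prompt has tokens $(x_1,y_1),\dots,(x_{m-1},y_{m-1}),(x_m,0)$ and full attention.
2. The gate $g$ extends holomorphically to $|\operatorname{Im}z|<1$, with $|g'|\le1$ there.
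3. The derivative of $\ell(y,\cdot)$ is $L$-Lipschitz on $[-B,B]$.

Full attention is also the setting of [1, Thm. 3.2]. GELU and SiLU satisfy the second condition. The squared and logistic losses, rescaled to $[0,1]$, satisfy the third.

**Theorem 5.2.** *Under Assumption 5.1, for any $T$ fixed tasks, with probability at least $1-\delta$,*

$$\sup_{\theta\in\mathcal A}\big|\widehat{\mathcal L}(\theta)-\mathcal L_{\rm MTL}(\theta)\big|\le Ce^{2B^2}\Lambda^CL\,\sqrt{\frac{Dd+\log(2/\delta)}{nT}}\ \log^6(2nT).$$

*The excess multitask risk of an empirical minimizer over any subclass is at most twice this bound.*

**Proof sketch.** Theorem 3.1 covers the class only on a finite sample, so it cannot be inserted into the union bound of [1]. Instead, Pisier's inequality reduces the problem to covering the *influences* of individual examples on the training loss. An example's influence on one prediction is of order $1/m$, and it must be covered on that scale.

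To do this, we give the example a variable attention weight $\tau$. The prediction is analytic in $\tau$ on a disc whose radius depends on neither the width nor $m$. Two models that nearly agree on a grid of weights therefore have nearly equal derivatives, and hence nearly equal influences. Appendix C gives the details. ∎

Neither rate can be improved beyond logarithmic factors.

**Proposition 5.3.** *Let $d\ge3$ and $B=k=1$. There is a linear loss with $L=1$ such that the following hold for all $D,n,T$, with prompts as in Assumption 5.1.*

1. *For some task distribution and every $M$,* $\ \mathbb E\sup_{\mathcal A}|\widehat{\mathcal L}-\mathcal L_{\rm TFR}|\ge c\min\{1,\sqrt{d/T}\}$.
2. *For some fixed tasks and $M=1$,* $\ \mathbb E\sup_{\mathcal A}|\widehat{\mathcal L}-\mathcal L_{\rm MTL}|\ge c\min\{1,\sqrt{d/(nT)}\}$.

The construction uses only the embedding, the normalization and the readout. Thus, at fixed depth and norm, adding arbitrarily wide layers changes these worst-case gaps by at most constant and logarithmic factors.

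## 6 Conclusions

For transformers with Lipschitz gates, the spectral normalization used to obtain stability also controls capacity. The token dimension replaces the parameter count, and the resulting rates are optimal up to logarithms.

Three questions remain. (1) Can a distribution-dependent version of the argument derive the exponent measured in [1] for Gaussian regression? (2) How do the spectral norms reached by gradient training depend on the width? We assume a bound on them and do not analyze optimization. (3) Does Theorem 5.2 extend to causal masks and dependent prompts, as Theorem 4.1 does?

---

## Organization of the Appendix

- Appendix A proves the covering bound, Theorem 3.1.
- Appendix B proves the transfer bound, Theorem 4.1.
- Appendix C proves pairwise stability and Theorem 5.2.
- Appendix D proves the lower bounds.

The class $\mathcal A$ is a countable union of finite-dimensional families, each continuous in the weights. The suprema below are therefore measurable.

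## A Proof of Theorem 3.1

We pad each layer with zero units, so that the units of every model are indexed by $a\in\mathbb N$. Padded units have zero scores.

### A.1 Sensitivity to the scores

Fix a layer and a prompt. Call a score array $s$ *admissible* if

$$\sum_a\max_j|s_{aij}|^2\le B^4\quad\text{for every } i .$$

Admissible arrays form a convex set. The actual scores of any model are admissible, since $\max_j|s_{aij}|\le B\|Q_a\bar h_i\|$.

Let $G^0_{ij}$ be the gate at zero scores. It equals $\pi_{ij}$ or $g(0)\mathbf 1\{i=j\}$, and does not depend on $a$. Put $\Delta_{aij}=G_{aij}(s)-G^0_{ij}$. Along a segment of score arrays, softmax satisfies

$$|\dot G_{aij}|\le2G_{aij}\max_{j'}|\dot s_{aij'}|. \tag{3}$$

Integrating (3) from $0$ to $s$, or using the Lipschitz property of $g$, shows that for admissible $s$,

$$\sum_j|G^0_{ij}|\le1,\qquad \sum_a\Big(\sum_j|\Delta_{aij}|\Big)^2\le4B^4. \tag{4}$$

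For vectors $u=(u_j)$, define $F_i(s,u)=\sum_aO_aV_a\sum_jG_{aij}(s)\,u_j$. This is linear in $u$.

**Lemma A.1.** *If $s,s'$ are admissible and all $\|u_j\|\le1$, then*

$$\|F_i(s,u)\|\le3B^4,\qquad\|F_i(s,u)-F_i(s',u)\|\le6B^4\|s-s'\|_\infty .$$

**Proof.** Suppose $|c_{aj}|\le p_j+q_{aj}$, where $p,q\ge0$, $\sum_jp_j\le1$ and $\sum_a(\sum_jq_{aj})^2\le4B^4$. By Minkowski's inequality,

$$
\begin{aligned}
\Big\|\sum_aO_aV_a\sum_jc_{aj}u_j\Big\|
&\le B\Big(\sum_a\Big(\sum_j|c_{aj}|\,\|V_au_j\|\Big)^2\Big)^{1/2}\\
&\le B\sum_jp_j\|Vu_j\|+B^2\Big(\sum_a\Big(\sum_jq_{aj}\Big)^2\Big)^{1/2}\le3B^4 .
\end{aligned}\tag{5}
$$

Together with (4), this proves the first claim.

For the second claim in an attention layer, differentiate along the segment from $s$ to $s'$, which is admissible. By (3) and (5), the derivative has norm at most $6B^4\|s-s'\|_\infty$. In an MLP layer the gates differ by at most $\|s-s'\|_\infty\mathbf 1\{i=j\}$, and (5) applies directly. ∎

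### A.2 Separating weights from gates

A *record* for the first $l$ layers specifies, in each of these layers, an admissible score array $s$ and numbers $\nu_j\ge1$. Running a model on a prompt produces a record, namely its scores and normalizers.

Given any model and any record, the *frozen states* start at $\tilde h_i=Ez_i$ and evolve by

$$\tilde h_i\leftarrow\tilde h_i+\alpha F_i(s,u),\qquad u_j=\tfrac1{\sqrt2}(\tilde h_j/\nu_j,\,1).$$

The record may come from a different model, even one of a different width.

**Lemma A.2.** *After $l\le D$ layers, $\tilde h_i=A\psi_i$. The vector $\psi_i$ lies in a Hilbert space that does not depend on the model, and it is determined by the prompt and the record. The operator $A$ is determined by the weights. With $\lambda=\Lambda^3$,*

$$\|A\|\le\lambda,\qquad\|A\|_F\le\lambda\sqrt d,\qquad\|\psi_i\|\le\lambda .$$

**Proof.** We prove the bounds by induction with $\lambda_l$ in place of $\lambda$, where $\lambda_l^2=B^2(1+5\alpha B^4)^l\le\lambda^2$. For $l=0$, take $A=E$ and $\psi_i=z_i$.

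Given the representation at level $l$, set

$$A^+=\operatorname{diag}(A,1),\qquad\psi_j^+=\tfrac1{\sqrt2}(\psi_j/\nu_j,\,1).$$

Then $u_j=A^+\psi_j^+$. Also $\|A^+\|\le\lambda_l$, $\|\psi^+_j\|\le\lambda_l$ and $\|A^+\|_F^2\le2\lambda_l^2d$. Since $\sum_aO_aV_a=OV$, the next frozen state equals $A'\psi_i'$, where

$$
\begin{aligned}
A'&=\Big[\,A,\ \ \sqrt\alpha\,OVA^+,\ \ \big(\sqrt\alpha\,O_aV_aA^+\big)_{a}\,\Big],\\
\psi_i'&=\Big(\psi_i,\ \ \sqrt\alpha\sum_jG^0_{ij}\psi_j^+,\ \ \Big(\sqrt\alpha\sum_j\Delta_{aij}\psi_j^+\Big)_{a}\Big).
\end{aligned}
$$

By (4), $\|\psi_i'\|^2\le\lambda_l^2(1+\alpha+4\alpha B^4)$. For the weights,

$$\sum_a\|O_aV_aA^+\|_F^2\le B^2\|VA^+\|_F^2\le B^4\|A^+\|_F^2,$$

$$\sum_a(O_aV_aA^+)(O_aV_aA^+)^\top\preceq B^2\lambda_l^2\,OO^\top\preceq B^4\lambda_l^2I .$$

Hence $\|A'\|_F^2\le\lambda_l^2d(1+4\alpha B^4)$ and $\|A'\|^2\le\lambda_l^2(1+2\alpha B^4)$. ∎

### A.3 Covering linear functions

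Part (a) of the next lemma is Zhang's argument [17]. Part (b) removes the number of units from the logarithm.

**Lemma A.3.** *Let $v_1,\dots,v_q$ be vectors of norm at most $R'$ in a Hilbert space. Let $R,\eta>0$ and $\xi=4(RR'/\eta)^2$.*

*(a) The ball $\|w\|\le R$ splits into at most $(1+2q)^\xi$ cells, on each of which every $\langle w,v_i\rangle$ varies by at most $\eta$.*

*(b) The set of sequences $(w_a)$ with nonincreasing norms and $\sum_a\|w_a\|^2\le R^2$ splits into at most $(1+2q\xi)^\xi$ cells, on each of which every $\langle w_a,v_i\rangle$ varies by at most $\eta$.*

**Proof.** (a) Start from $u=0$. While some $i$ has $|\langle w-u,v_i\rangle|>\eta/2$, add $\pm\eta v_i/(2R'^2)$ to $u$, with the sign of that inner product. Each step decreases $\|w-u\|^2$ by at least $\eta^2/(4R'^2)$, so there are at most $\xi$ steps. Group the vectors $w$ by the final value of $u$.

(b) For $a>\xi$ we have $|\langle w_a,v_i\rangle|\le RR'/\sqrt a\le\eta/2$, so these indices need no attention. Apply (a) in the direct sum, to the vectors $e_a\otimes v_i$ with $a\le\xi$. ∎

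### A.4 Constructing the partition

For a layer whose input is represented by $A$, define the *coefficient* of unit $a$ as

$$w_a=(Q_aA^+)^\top K_aA^+\quad\text{(attention)},\qquad w_a=Q_aA^+\quad\text{(MLP)}.$$

In the first case $\|w_a\|_F\le B\lambda\|K_aA^+\|_F$. In both cases, therefore,

$$\sum_a\|w_a\|_F^2\le2B^4\lambda^4d. \tag{6}$$

Permuting the units of a layer does not change the function computed. Going through the layers in order, we may thus assume that $\|w_a\|_F$ is nonincreasing in $a$, in every layer of every model.

For a parameter $\eta\in(0,1]$, put

$$r_l=\eta\big((1+111\alpha B^6)^l-1\big),\qquad\delta_{l+1}=12B^2(r_l+\eta).$$

We build nested partitions of $\mathcal A$, starting from the trivial one, with the following property.

> $(\mathrm P_l)$ For any two models in one cell and each $l'\le l$, their scores and normalizers in layer $l'$ differ by at most $\delta_{l'}$, entrywise, on all $J$ prompts.

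We use that $\nu$ is $1$-Lipschitz, and that for every $\nu'\ge1$,

$$\Big\|\tfrac1{\sqrt2}(h'/\nu',1)-\bar h\Big\|\le\|h'-h\|+|\nu'-\nu(h)|. \tag{7}$$

Inequality (7) follows from the triangle inequality and $\|h\|\le\nu(h)$.

**Step 1: Freeze a common record.** Assume $(\mathrm P_l)$ and fix a cell. Choose one of its members, and use that member's records to define the frozen states of all models in the cell. The features $\psi_i$ are then common to the whole cell.

We claim that every model in the cell has $\max_i\|\tilde h_i-h_i\|\le r_{l'}$ after $l'\le l$ layers. This is clear for $l'=0$. If it holds for some $l'<l$, then (7) gives $\|u_j-\bar h_j\|\le r_{l'}+\delta_{l'+1}$. By Lemma A.1, the error after the next layer is at most

$$r_{l'}+\alpha\big(3B^4(r_{l'}+\delta_{l'+1})+6B^4\delta_{l'+1}\big)\le r_{l'}+111\alpha B^6(r_{l'}+\eta)=r_{l'+1}.$$

**Step 2: Fix the next normalizers.** After $l$ layers,

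$$\|\tilde h_i\|^2=\langle A^\top A,\psi_i\psi_i^\top\rangle,\qquad \|A^\top A\|_F\le\lambda^2\sqrt d,\qquad\|\psi_i\psi_i^\top\|_F\le\lambda^2.$$

Using Lemma A.3(a), split the cell so that each $\|\tilde h_i\|^2$ varies by at most $\eta$. The same is then true of $\nu(\tilde h_i)$.

In each subcell, let $\nu_i^*$ be the value of $\nu(\tilde h_i)$ for one member, and put $\phi_i=(\psi_i/\nu_i^*,1)/\sqrt2$. These vectors are common to the subcell and have norm at most $\lambda$. Every member satisfies

$$|\nu_i^*-\nu(h_i)|\le r_l+\eta,\qquad\|A^+\phi_i-\bar h_i\|\le2r_l+\eta,\qquad\|A^+\phi_i\|\le2. \tag{8}$$

The second bound follows from (7), and the third from $\|\tilde h_i\|\le\nu_i^*+\eta\le2\nu^*_i$. In particular, the normalizers of two members differ by at most $\delta_{l+1}$.

**Step 3: Fix the next scores.** By (8), the actual score $s_{aij}$ in layer $l+1$ is within $3B^2(2r_l+\eta)$ of

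$$\langle w_a,\phi_i\phi_j^\top\rangle\quad\text{(attention)},\qquad w_a\phi_i\quad\text{(MLP)}.$$

Using (6) and Lemma A.3(b), split again so that these quantities vary by at most $\eta$. Two members of a resulting cell have scores within $6B^2(2r_l+\eta)+\eta\le\delta_{l+1}$. This establishes $(\mathrm P_{l+1})$.

**Step 4: Fix the output.** After reaching $(\mathrm P_D)$, perform Steps 1 and 2 once more. Since $\|WA^+\|_F\le B\lambda\sqrt k$, Lemma A.3(a) lets us fix each coordinate of $WA^+\phi_i$, at the last token of each prompt, to accuracy $\eta/\sqrt k$. By (8), the outputs within a final cell differ by at most

$$2B(2r_D+\eta)+\eta\le4\Lambda^{111}\eta .$$

Choose $\eta=\varepsilon/(4\Lambda^{111})$.

It remains to count the cells. There are $2D+1$ rounds of splitting with $\xi\le8B^4\lambda^8d/\eta^2$ and $q\le JN^2$. The last round has $\xi\le4k^2B^2\lambda^4/\eta^2$ and $q\le Jk$. Summing the logarithms of the bounds in Lemma A.3 proves the theorem. ∎

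## B Proof of Theorem 4.1

We use the following consequence of Dudley's entropy bound [20, Ch. 5]. Let $\mathcal V\subset[-b,b]^J$ and $\mathcal E\ge1$. Suppose that for each $\varepsilon\in[1/(2J),1]$, the set $\mathcal V$ splits into at most $\exp(\mathcal E/\varepsilon^2)$ sets of $\ell_\infty$-diameter at most $b\varepsilon$. Then, for independent random signs $\sigma_j$,

$$\mathbb E\sup_{v\in\mathcal V}\Big|\frac1J\sum_j\sigma_jv_j\Big|\le Cb\sqrt{\mathcal E/J}\,\log(2J). \tag{9}$$

We may assume $d_{\rm eff}\le T$, since otherwise (2) is trivial. Fix $m$ and let

$$X_M=\sup_\theta\big|\widehat{\mathcal L}^{(m)}(\theta)-\mathcal L^{(m)}_{\rm TFR}(\theta)\big|.$$

For finite $M$, the empirical risk is an average of $M$ risks, each distributed as in the case $M=1$. For $M=\infty$ it is a conditional expectation of such a risk. Jensen's inequality thus gives $\mathbb EX_M\le\mathbb EX_1$.

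By symmetrization, $\mathbb EX_1$ is at most twice the expected Rademacher average of the losses on $T$ prompts. Theorem 3.1 verifies the hypothesis of (9) with $J=T$, $b=L$ and $\mathcal E=Cd_{\rm eff}\log(2NT)$. This bounds $\mathbb EX_M$ by the first term of (2).

Replacing one task together with its sequences changes $X_M$ by at most $1/T$. McDiarmid's inequality and a union bound over $m$ give (2). The claim about minimizers follows by averaging over $m$ and applying the bound to the minimizer and to a comparator. ∎

## C Proof of Theorem 5.2

### C.1 Varying the weight of one example

Take a prompt with $m\ge2$ tokens and mark a token $z$ other than the query. Let each row of the pattern $\pi(\tau)$ give weight $\tau$ to $z$ and weight $(1-\tau)/(m-1)$ to every other token. Write $f_\theta(\tau)$ for the resulting output. Then $f_\theta(1/m)$ is the ordinary prediction, while $f_\theta(0)$ does not depend on $z$.

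**Lemma C.1.** *For a radius $\rho=ce^{-2B^2}\Lambda^{-C}\le1$, every $f_\theta$ extends holomorphically to $|\tau|\le\rho$, and $|f_\theta(\tau)-f_\theta(0)|\le1$ there.*

**Proof.** Extend inner products bilinearly to complex vectors. Fix a layer, and let $h_i^0$ be its real inputs at $\tau=0$.

If $\|h-h_i^0\|\le1/4$, then $1+\langle h,h\rangle=\nu(h_i^0)^2(1+\zeta)$ with $|\zeta|\le5/16$. So $h\mapsto\bar h$ is holomorphic on this ball, with $\|\bar h\|\le2$. By Cauchy's estimate it is $C$-Lipschitz on the ball of half the radius.

Consider the domain

$$\max_i\|h_i-h_i^0\|\le r_*:=c/B^2,\qquad|\tau|\le e^{-2B^2}/10 .$$

For small $c$, every score on this domain is within $1/10$ of its real value $s^0_{aij}\in[-B^2,B^2]$. Also $\sum_a\max_j|s_{aij}|^2\le16B^4$. We claim that $\|F_i\|\le CB^4$ on the domain.

In an attention layer, fix $a$ and $i$, and scale the scores by $v\in[0,1]$. Let $S=\sum_j\pi_j(0)e^{vs_j^0}\ge e^{-B^2}$. Then

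$$\sum_j\big|\pi_j(\tau)e^{vs_j}-\pi_j(0)e^{vs_j^0}\big|\le(e^{0.1}-1)S+2|\tau|e^{B^2+0.1}\le S/2 .$$

So the softmax denominator does not vanish, and $\sum_j|G_j|\le3$. Integrating $\partial_vG_j=G_j\big(s_j-\sum_{j'}G_{j'}s_{j'}\big)$ over $v$ gives

$$\sum_j|G_j-\pi_j(\tau)|\le12\max_j|s_j| .$$

Moreover $\sum_j|\pi_j(\tau)|\le2$. In an MLP layer, Assumption 5.1 gives $|g(s)-g(0)|\le|s|$. In both cases (4) holds up to absolute constants, and the computation (5) proves the claim.

Now apply the Schwarz lemma on the complex line through $(h^0,0)$ and $(h,\tau)$. With $r=\max_i\|h_i-h_i^0\|$, it gives

$$\|F_i(h,\tau)-F_i(h^0,0)\|\le CB^6\big(r+e^{2B^2}|\tau|\big).$$

Each layer therefore multiplies $r+e^{2B^2}|\tau|$ by at most $1+C\alpha B^6$. Initially $r=0$. With suitable constants in $\rho$, induction shows that $r\le r_*$ in all layers whenever $|\tau|\le\rho$. The output then changes by at most $CBr_*\le1$. ∎

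**Lemma C.2 (Pairwise stability).** *Let $m\ge2/\rho$ and $\varepsilon\in(0,1]$. Suppose $|f_\theta-f_{\theta'}|\le\varepsilon$ on an $(\varepsilon\rho/4)$-net of $[0,\rho/2]$. Then $f=f_\theta-f_{\theta'}$ satisfies*

$$|f(1/m)-f(0)|\le\frac{C\varepsilon\log^2(2/\varepsilon)}{\rho m}.$$

**Proof.** By Lemma C.1 and Cauchy's estimate, $|f'|\le4/\rho$ on $[0,\rho/2]$. Hence $|f|\le2\varepsilon$ on this interval.

For $j\ge1$, the $j$th Taylor coefficient of $f$ has modulus at most $2\rho^{-j}$. So the Taylor polynomial $P$ of degree $q=\lceil C\log(2/\varepsilon)\rceil$ satisfies $|f-P|\le\varepsilon$ and $|f'-P'|\le\varepsilon/\rho$ on the interval.

Markov's polynomial inequality on an interval of length $\rho/2$ gives $|P'|\le(4q^2/\rho)\max|P|\le12q^2\varepsilon/\rho$. Integrating $f'$ over $[0,1/m]$ completes the proof. ∎

### C.2 From influences to the multitask gap

Pisier's inequality [18] states the following. If $\Phi$ maps $\{\pm1\}^J$ to a normed space, and $\omega,\sigma$ are independent and uniform on $\{\pm1\}^J$, then

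$$\mathbb E\|\Phi(\omega)-\mathbb E\Phi\|\le C\log(2J)\ \mathbb E\Big\|\sum_j\sigma_j\big(\Phi(\omega)-\Phi(\omega^{\oplus j})\big)\Big\|.$$

Here $\omega^{\oplus j}$ is $\omega$ with its $j$th coordinate flipped.

Let $J=nT$. We may assume $d_{\rm eff}\le J$, since otherwise the theorem is trivial. Draw two independent copies of the training data, and let $\omega_j$ choose which copy supplies example $j$. Let $\Phi(\omega)\in\ell_\infty(\mathcal A)$ be the resulting function $\theta\mapsto\widehat{\mathcal L}(\theta)$.

The datasets selected by $\omega$ and $-\omega$ are independent copies. So the expected gap is at most $\mathbb E\|\Phi(\omega)-\Phi(-\omega)\|\le2\,\mathbb E\|\Phi-\mathbb E_\omega\Phi\|$. Pisier's inequality gives

$$\mathbb E\sup_\theta\big|\widehat{\mathcal L}(\theta)-\mathcal L_{\rm MTL}(\theta)\big|\le C\log(2J)\ \mathbb E\sup_\theta\Big|\frac1J\sum_{t,i}\sigma_{ti}\,b_{ti}(\theta)\Big|. \tag{10}$$

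Here $b_{ti}(\theta)$ is the change in the sum of the $n$ losses of task $t$ when its $i$th example is replaced by the other copy. Only prompts with $m\ge i$ contribute to it.

**Size of the influences.** For $m>i$ and $m\ge2/\rho$, Lemma C.1 and the Schwarz lemma give $|f_\theta(1/m)-f_\theta(0)|\le1/(\rho m)$. Since $f_\theta(0)$ ignores the marked example, replacing that example changes the prediction by at most $2/(\rho m)$. For $m<2/\rho$ the loss changes by at most $1\le2/(\rho m)$, and for $m=i$ it changes by at most $1$. Thus, for all data,

$$|b_{ti}(\theta)|\le b_0:=CL\log(2n)/\rho. \tag{11}$$

**Covering the influences.** Condition on both copies and on $\omega$. Apply Theorem 3.1 at accuracy $\varepsilon$ to the following $O(n^2T/\varepsilon)$ prompts:

- all training prompts;
- all their versions with one example replaced;
- the reweighted versions of these, with the original or the replacing example marked and $\tau$ in the net of Lemma C.2.

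Let $\theta,\theta'$ lie in one cell, and fix $t$, $i$ and $m\ge i$. Let $u,v$ be the predictions of $\theta$ before and after the replacement, and let $u',v'$ be those of $\theta'$. Then $|u-u'|\le\varepsilon$ and $|v-v'|\le\varepsilon$. So this prompt contributes at most $2L\varepsilon$ to $|b_{ti}(\theta)-b_{ti}(\theta')|$. We use this bound when $m=i$ or $m<2/\rho$.

For the other $m$ the label is unchanged, and we omit it. Writing $\ell(u)-\ell(v)=(u-v)\int_0^1\ell'(v+r(u-v))\,dr$, we obtain

$$|\ell(u)-\ell(v)-\ell(u')+\ell(v')|\le L|u-v-u'+v'|+L\varepsilon|u'-v'|\le\frac{CL\varepsilon\log^2(2/\varepsilon)}{\rho m}.$$

The last step uses $|u'-v'|\le2/(\rho m)$ and applies Lemma C.2 to both versions of the marked example, whose values at $\tau=0$ cancel. Summing over $m$,

$$|b_{ti}(\theta)-b_{ti}(\theta')|\le Cb_0\,\varepsilon\log^2(2/\varepsilon).$$

Thus (9) applies with $b=Cb_0\log^2(4J)$ and $\mathcal E=Cd_{\rm eff}\log(2J)$. By (10), the expected gap is at most

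$$C\,\frac L\rho\sqrt{\frac{d_{\rm eff}}{J}}\,\log^6(2J).$$

Finally, by (11), replacing one example changes the gap by at most $b_0/J$. McDiarmid's inequality adds $b_0\sqrt{\log(1/\delta)/(2J)}$, which proves the theorem. ∎

## D Proof of Proposition 5.3

Let $d'=d-2$. Take inputs $x_j=\frac12(1,e_j)$ for $j\in[d']$, labels $y=\pm\frac12$, and the loss $\ell(y,\hat y)=\frac12-y\hat y$.

For $\omega\in\{0,1\}^{d'}$, let $E=\operatorname{diag}(1,\omega,0)$ and set all layers to zero. On the query $x_j$, the first coordinate of $\bar h$ is $\bar h_1=(10+2\omega_j)^{-1/2}$. Let $\mu_0$ be the midpoint of its two possible values. Using the bias coordinate, the readout $\frac12(\mu_0-\bar h_1)$ has norm less than one. It outputs

$$c_0(2\omega_j-1),\qquad c_0=\tfrac14\big(10^{-1/2}-12^{-1/2}\big).$$

For part 1, let each task be a point mass at $(x_j,y)$, with $j$ and $y$ independent and uniform. Every model above has transfer risk $1/2$. Let $S_j$ be the sum of the label signs over the source tasks with input $x_j$. The best choice of $\omega$ has training risk $\frac12-\frac{c_0}{2T}\sum_j|S_j|$.

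With $\mu=T/d'$, we have $\mathbb ES_j^2=\mu$ and $\mathbb ES_j^4\le\mu+3\mu^2$. Hölder's inequality gives

$$\mathbb E|S_j|\ge\frac{(\mathbb ES_j^2)^{3/2}}{(\mathbb ES_j^4)^{1/2}}\ge\frac{\mu}{\sqrt{1+3\mu}} .$$

The expected gap is therefore at least $\frac{c_0}2(1+3T/d')^{-1/2}$.

For part 2, let every task draw $j$ and $y$ independently and uniformly for each example. Every model above then has multitask risk $1/2$, and the same calculation applies with $nT$ in place of $T$. ∎
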